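\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cc}{\mathfrak c}
\newcommand{\calX}{\mathcal X}
\newcommand{\calP}{\mathcal P}
\newcommand{\calN}{\mathcal N}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\Meet}{\operatorname{Meet}}

\title{Multiscale regression on nowhere differentiable manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

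\begin{document}
\maketitle

\begin{abstract}
We study regression on an unknown $d$-dimensional manifold whose coordinates jump across $C^\beta$ hypersurfaces of a hidden parameter space, as pixels do when an edge moves over them. Such a manifold can be nowhere differentiable, and existing guarantees stop at the Lipschitz rate $n^{-2/(2+d)}$, however smooth the target is. We prove that the minimax mean squared error for $C^s$ functions of the hidden parameter is, up to constants,
\[
n^{-\frac{2s}{2s+d}}+n^{-\frac{2\beta}{3\beta+d-1}} .
\]
The first term is the rate on a known domain. The second tends to the one-dimensional rate $n^{-2/3}$ as $\beta$ grows, whatever $d$ is. For $d\ge4$ and large $s,\beta$, no estimator that uses only the Euclidean geometry of the data attains this rate. For binary data with regular edges we give a polynomial-time multiscale algorithm that attains it up to an arbitrarily small power of $n$. The algorithm needs at most $n^{d/3}$ unlabeled points, and none beyond the sample if $d\le3$.
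\end{abstract}

\section{Introduction}

High-dimensional data often depend on few parameters, and the standard illustration is a family of images of a moving object. The statistical theory built on this observation mostly assumes that the data lie on a smooth submanifold. The illustration does not satisfy that assumption. When an object with a sharp outline moves by $t$, its image moves by about $\sqrt t$ in $L^2$, so the image manifold has no tangent plane at any point \cite{DG,WDCB}. The same holds for one-bit measurements and other binary codes of a continuous variable. In this paper we ask whether the smoothness of a regression function can still be exploited on such a manifold.

A $C^s$ function on a known $d$-dimensional domain can be estimated from $n$ samples with mean squared error (MSE) of order $n^{-2s/(2s+d)}$, and no faster \cite{Stone}. On unknown smooth manifolds this rate has been obtained, for various ranges of $s$, by local polynomials \cite{BL}, graph Laplacians \cite{GBT} and Gaussian processes \cite{TWCD}. Liao, Maggioni and Vigogna \cite{LMV}, our starting point, obtain it adaptively and in quasilinear time by fitting polynomials in coordinates given by local principal component analysis (PCA). Recent work treats data filling a tube around a smooth manifold \cite{WM}. All these results rest on the existence of tangent planes.

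Three approaches are available without tangent planes. Local averaging needs only a metric \cite{Kpotufe}. It gives the rate $n^{-2/(2+d)}$ in our setting, with no improvement for $s>1$. Results for sets of low box-counting dimension \cite{HS,JSLH,TWCD} give faster rates if the target extends smoothly to the ambient space, which smoothness in the hidden parameter does not provide. Finally, blurring restores differentiability \cite{DG,WDCB} when the pixel positions are known and the scene depends smoothly on position and parameter jointly. It does not apply to general binary features. We know of no previous minimax theory for the model considered here.

We assume only that each coordinate, taken separately, is a piecewise $C^\beta$ function of the hidden parameter, together with two nondegeneracy conditions. Our results are as follows.
(i) \emph{The minimax rate.} Not knowing the manifold costs exactly as much as estimating a Lipschitz function of
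\[
\kappa:=1+\frac{d-1}{\beta}
\]
variables (Theorem \ref{thm:minimax}). Thus a nowhere differentiable unknown manifold is as good as a known domain if and only if $s\le d/\kappa$. For smoother targets, accuracy $\ep$ takes $\ep^{-2-\kappa}$ samples, in place of $\ep^{-2-d}$.
(ii) \emph{A barrier for geometric methods.} Estimators that see the data only through inner products need at least $\ep^{-4d/(d+1)}$ samples, for all $s$ and $\beta$ (Theorem \ref{thm:geometric}).
(iii) \emph{An efficient algorithm.} For binary data, the hidden coordinates need not be identifiable, and fitting them is a nonconvex problem. We avoid it by computing, from unlabeled points, one linear space of nearly optimal dimension that approximates every smooth function of the hidden parameter (Theorem \ref{thm:algorithm}).

Several ingredients are classical. That $m$ \emph{known} one-bit measurements locate a point within about $1/m$ is familiar from quantization \cite{GVT,JLBB}. Our coding of smooth boundaries follows \cite{KT,Dudley}, and the penalized estimator follows \cite{Barron91}. The barrier uses rotation invariance as in \cite{Ng}, and the representation of sinusoids by steps from \cite{Barron93}. The products in our algorithm form a hyperbolic cross \cite{Smolyak}, and Lemma \ref{lem:products} is related to the stability of widths under holomorphic maps \cite{CD}.

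After fixing the notation and the setup, we describe the model in Section \ref{sec:model}. Section \ref{sec:regression} presents the estimators and their guarantees, and Section \ref{sec:cost} their cost. The proofs are in Section \ref{sec:proofs}, with three lemmas deferred to Appendix \ref{app}.

\paragraph{Notation}
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the fixed parameters $\Theta,q,s,\beta,L,\nu$ introduced below, but not on sample sizes, on $D$ or on $\sigma$. For $\beta\ge1$ and $\ell=\lceil\beta\rceil-1$, the $C^\beta$ norm bounds the derivatives up to order $\ell$ and the $(\beta-\ell)$-H\"older constants of those of order $\ell$, in a fixed finite atlas. A set is $r$-dense if every point is within $r$ of it. An $r$-net is a maximal set with mutual distances larger than $r$. The flat torus is $\TT^d=\RR^d/\mathbb Z^d$.

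\paragraph{Setup}
We observe $\{(x_i,y_i)\}_{i=1}^n$, generated as follows:
\begin{itemize}[itemsep=0pt]
\item $\Theta$ is a closed connected smooth Riemannian manifold of dimension $d\ge2$, with distance written $|\theta-\tilde\theta|$;
\item the space of pixels $(U,\mu)$ is either $\{1,\dots,D\}$ with the uniform probability, or a unit cube with Lebesgue measure;
\item $x:\Theta\to[0,1]^U$ is an unknown jointly measurable map, and $\mathcal M=x(\Theta)$ is the data manifold;
\item $x_i=x(\theta_i)$, where the $\theta_i$ are unobserved and i.i.d.\ from an unknown distribution $\rho$;
\item $y_i=F(\theta_i)+\zeta_i$, where $\|F\|_{C^s}\le L$, $s\ge1$, and the $\zeta_i$ are independent standard Gaussians.
\end{itemize}
An estimator $\widehat f$ is a function of an image, and its error is
\[
\mathrm{MSE}:=\EE\int_\Theta|\widehat f(x(\theta))-F(\theta)|^2\,d\rho(\theta).
\]
Estimators may be randomized, and may depend on the fixed parameters and on $\sigma$.

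\section{Manifolds with edges}\label{sec:model}

Fix an integer $q\ge1$, an exponent $\beta\ge1$, a constant $L\ge2$ and a resolution $\sigma\in[0,1]$. Let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. We assume the following throughout.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For each pixel $u$ there are functions $g_{u,1},\dots,g_{u,q}$ and $a_{u,\alpha}$, $\alpha\in\{0,1\}^q$, measurable in $u$ and of $C^\beta(\Theta)$ norm at most $L$, such that
\[
x_u(\theta)=a_{u,\alpha}(\theta)\quad\text{for}\quad\alpha=\big(\one\{g_{u,l}(\theta)>0\}\big)_{l\le q}.
\]
\item\label{A2} $\mu\{u:|g_{u,l}(\theta)|\le t\}\le Lt$ for all $\theta$, $l$ and $t>\sigma$.
\item\label{A3} $\|x(\theta)-x(\tilde\theta)\|_1\ge|\theta-\tilde\theta|/L$ whenever $|\theta-\tilde\theta|>\sigma$.
\end{enumerate}
By \ref{A1}, each pixel is smooth away from its \emph{edges} $\{g_{u,l}=0\}\subset\Theta$. Taking $q\ge2$ allows corners and occlusions. No relation between different pixels is assumed. \ref{A2} says that few edges pass near any given parameter. \ref{A3} says that the image determines the parameter stably. A positive $\sigma$ is needed when there are finitely many binary pixels.

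If the pattern $\alpha$ of a pixel differs at $\theta$ and $\tilde\theta$, then $\min_l|g_{u,l}(\theta)|\lesssim|\theta-\tilde\theta|$. Every other pixel changes by $O(|\theta-\tilde\theta|)$. Hence, for some constant $C_0$,
\begin{equation}\label{eq:lip}
\|x(\theta)-x(\tilde\theta)\|_1\le C_0(|\theta-\tilde\theta|+\sigma).
\end{equation}

\begin{definition}[silhouettes]
The map $x$ is a \emph{silhouette map} if it satisfies \ref{A1}--\ref{A3} with $x_u=\one\{g_u>0\}$ and $|g_u|+|\nabla g_u|\ge1/L$.
\end{definition}

A silhouette map with $\sigma=0$ has $\|x(\theta)-x(\tilde\theta)\|_2\asymp|\theta-\tilde\theta|^{1/2}$. So $\mathcal M\subset L^2(\mu)$ contains no nonconstant rectifiable curve, and its box-counting dimension is $2d$.

\begin{example}
Let $\Theta=\TT^d$ and $x_u(\theta)=\one\{|w_u-\theta|<1/4\}$, where the unknown sensor positions $w_u$ have a density bounded above and below. For $d=2$ this is a moving disk. It is a silhouette map for every $\beta$, with $\sigma=0$.
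\end{example}

\begin{example}
Let $\Theta$ be the sphere and $x_u(\theta)=\one\{\langle w_u,\theta\rangle>0\}$, where the unknown unit vectors $w_u$ have a density bounded above and below. This model of uncalibrated one-bit measurements is also a silhouette map for every $\beta$, with $\sigma=0$.
\end{example}

\section{Regression without tangent planes}\label{sec:regression}

Set $d_*:=\max\{d/s,\kappa\}$, so that $1<d_*\le d$ and
\[
n^{-\frac2{2+d_*}}\asymp n^{-\frac{2s}{2s+d}}+n^{-\frac{2\beta}{3\beta+d-1}}.
\]

\subsection{The minimax rate}

About $1/\ep$ random pixels determine $\theta$ within $\ep$, and each of their edges can be described to that accuracy with $\ep^{-(d-1)/\beta}$ bits. The inverse of $x$ is therefore much simpler than a general Lipschitz map of $d$ variables.

\begin{proposition}\label{prop:decode}
Let $0<\ep\le1$ and $\ep\ge\sigma$. There is a random finite family of maps $T:[0,1]^U\to\Theta$, constructed without knowledge of $x$, with lengths satisfying $\sum_T2^{-\len(T)}\le1$ and with the following property. For every $x$ satisfying \ref{A1}--\ref{A3}, some member $T^\star$ obeys
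\[
\EE\len(T^\star)\lesssim\ep^{-\kappa},\qquad\sup_\theta\EE|T^\star(x(\theta))-\theta|^2\lesssim\ep^2 .
\]
\end{proposition}

Take $\ep=\min\{1,n^{-1/(2+d_*)}+\sigma\}$. Let $\mathcal F$ be an $\ep$-net, in the uniform norm, of $\{\|F\|_{C^s}\le L\}$. Then $\log\#\mathcal F\lesssim\ep^{-d/s}$ \cite{KT}. For $f=\tilde F\circ T$ with $\tilde F\in\mathcal F$, put $\len(f)=\len(T)+\log_2\#\mathcal F$, and define
\begin{equation}\label{eq:pls}
\widehat f\in\arg\min_f\ \sum_{i=1}^n(y_i-f(x_i))^2+4\len(f).
\end{equation}

\begin{theorem}\label{thm:minimax}
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item Under \ref{A1}--\ref{A3}, and for every $\rho$, the estimator \eqref{eq:pls} satisfies
\[
\mathrm{MSE}\lesssim n^{-\frac{2s}{2s+d}}+n^{-\frac{2\beta}{3\beta+d-1}}+\sigma^2 .
\]
\item Let $\Theta=\TT^d$ and let $L$ be large enough. Suppose that $\mu$ is Lebesgue measure, or that $D\sigma$ exceeds a large enough constant. Then the worst-case MSE of every estimator is at least a constant times the bound in \textnormal{(a)}. This remains true for silhouette maps, for densities of $\rho$ between $1/2$ and $2$, and when the law of the $x_i$ is known.
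\end{enumerate}
\end{theorem}

The bounds match without logarithmic factors, and the constants do not depend on $D$. By the last statement, unlabeled data cannot improve the rate.

\subsection{Geometric estimators}

\begin{definition}
An estimator is \emph{geometric} if its prediction is a possibly randomized function of the labels and of the $L^2(\mu)$ inner products among the test point, the sample points and any number of unlabeled points.
\end{definition}

This covers the estimator of \cite{LMV}, Euclidean nearest neighbors, radial and dot-product kernel methods, and regression on principal components or on graph Laplacian eigenvectors.

\begin{theorem}\label{thm:geometric}
Let $\Theta=\TT^d$, $q\ge2$ and $\sigma=0$. Let $\mu$ be Lebesgue measure and let $L$ be large enough. For all $s$ and $\beta$, every geometric estimator has worst-case $\mathrm{MSE}\gtrsim n^{-\frac12-\frac1{2d}}$.
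\end{theorem}

This is polynomially slower than the minimax rate whenever $d_*<2(d-1)/(d+1)$, hence for every $d\ge4$ once $s$ and $\beta$ are large. In that range an optimal estimator has to use the coordinate system of the pixels.

\subsection{A multiscale linear estimator}\label{sec:linear}

The search in \eqref{eq:pls} runs over exponentially many candidates. We now give an efficient method. Let $x$ be a silhouette map with $D$ pixels and $\beta>1$, and fix $\nu\in(0,1]$.

Suppose we have $N$ unlabeled images whose parameters are $\ep$-dense in $\Theta$, where $\sigma\le\ep\le1/2$. Let $\calX$ be a $2C_0\ep$-net of these images for $\|\cdot\|_1$, and let $\theta(p)$ be the hidden parameter of $p\in\calX$. By \ref{A3} and \eqref{eq:lip},
\begin{equation}\label{eq:bilip}
\|p-\tilde p\|_1\asymp|\theta(p)-\theta(\tilde p)|\quad\text{on }\calX ,
\end{equation}
and the point $p\in\calX$ nearest to any image $x(\theta)$ has $|\theta(p)-\theta|\lesssim\ep$. It therefore suffices to approximate $F\circ\theta$ on $\calX$ and to extend by nearest neighbors. The next result takes the place of local PCA.

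\begin{proposition}\label{prop:local}
There are constants $h_0,r_0>0$ with the following property. Let $z\in\calX$, $h\le h_0$ and $\max\{h^{\beta-1},\ep/h\}\le\eta\le1$. Algorithm \ref{alg:local} returns a space $W$ of functions on $\{p\in\calX:\|p-z\|_1\le h\}$ that contains the constants and has $\dim W\lesssim\eta^{-1-\nu}$. In any normal coordinates centered within $r_0$ of $\theta(z)$, put
\[
\vt(p):=(\theta(p)-\theta(z))/h .
\]
Then every polynomial in $\vt$ of degree less than $s$, with coefficients bounded by $1$, is uniformly within $O(\eta)$ of $W$.
\end{proposition}

The construction alternates between two facts. An edge is determined by a bounded number of points on it, and a point is determined by $d$ transversal edges through it. Both dependences are analytic, and the incidences can be read off the data. Passing from accuracy $2^{-k'}$ to a slightly finer accuracy $2^{-k}$ introduces about $2^k$ unknowns, each of size about $2^{-k'}$. Instead of solving for these unknowns, we expand in them and keep the products that exceed $2^{-k}$.

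For an integer $k$ write
\[
t=\lceil\sqrt k\,\rceil,\qquad k'=k-\lceil k^{3/4}\rceil,\qquad k''=k-2\lceil k^{3/4}\rceil .
\]

\begin{definition}[products]
Let $\calP$ be a partition of a finite set, and let $S=(S_j)_{t\le j\le2k}$ be finite lists of functions on it. Then $\Pi_k(\calP,S)$ is the list of all functions $\one_Ev_1\cdots v_r$ with
\[
E\in\calP,\qquad r\ge0,\qquad v_l\in S_{j_l},\qquad j_1+\dots+j_r\le k+\sqrt k\log^2k .
\]
\end{definition}

In Algorithm \ref{alg:local}, balls $B(p,r)\subset\calX$ and nets refer to the distance $\|\cdot\|_1/h$. We put $\Omega_k=B(z,1+1/k)$ and $K=\lfloor\log_2(1/\eta)\rfloor$. The constants $A$, $R$, $1/\gamma$, $1/h_0$ and $k_0$ are taken large, in this order.

Let $U_0$ be the set of pixels that are not constant on $B(z,2)$. Two of them are in the same \emph{class} if they agree on a fixed $\gamma$-net of $B(z,R)$. By \eqref{eq:bilip}, the number $Q$ of classes is bounded. At level $k$, a pixel is \emph{active} at $p$ if it is not constant on $B(p,A2^{-k})$. A class is \emph{heavy} at $p$ if its pixels active at $p$ have measure at least $h2^{-k}/Q$.

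\begin{algo}[local space]\label{alg:local}
If $K\le k_0$, return the constants. Otherwise, call a \emph{guess} any map from a fixed $2^{-k_0}$-net of $B(z,2)$ to $2^{-k_0}\mathbb Z^d\cap[-R,R]^d$, extended to $B(z,2)$ by nearest neighbors. For each guess do the following.
\begin{enumerate}[itemsep=2pt]
\item For $j\le k_0$, let $V_j$ list the $d$ coordinates of the guess.
\item For $k=k_0+1,\dots,K$, take a $2^{-k}$-net $\calN_k$ of $\Omega_k$ and proceed as follows.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Greedily select a set of pixels $U_k$ that contains, for each $p\in\calN_k$ and each class $\cc$ heavy at $p$, a pixel $u(p,\cc)\in\cc$ active at $p$.
\item For $u\in U_k$, pick $p_u\in\calN_k$ at which $u$ is active. Let the \emph{control points} $p_{u,1},\dots,p_{u,M}$ be a $\gamma k^{-2}$-net of the points of $B(p_u,k^{-2})$ at which $u$ is active. Repeat points so that $M$ is a fixed constant.
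\item Let $S_j$ list the functions $p\mapsto v(p_{u(p,\cc),l})$ on $\calN_k$, for all $\cc$, $l$ and $v\in V_{\min\{j,k'\}}$. If $j\ge k''$, add the functions $p\mapsto\one\{u(p,\cc)=u\}$ for all $\cc$ and $u\in U_k$. All these functions are set to zero where $\cc$ is not heavy.
\item Fix a $2^{-t}$-net of $B(z,2)$. Let $\calP$ partition $\calN_k$ according to the set of heavy classes and the net point nearest to each $p_{u(p,\cc),l}$. Set $V_k=\Pi_k(\calP,S)$, extended to $\Omega_k$ by nearest neighbors.
\end{enumerate}
\item On $B(z,1)$, form $\Pi_K(\calP,S)$, where $S_j=V_{\min\{j,K\}}$ and $\calP$ is the nearest-point partition of a $2^{-\lceil\sqrt K\rceil}$-net.
\end{enumerate}
Return the span of the lists from step 3, over all guesses.
\end{algo}

\begin{algo}[multiscale regression]\label{alg:global}
Let $j_0$ be a large constant and $J=\lfloor s^{-1}\log_2(1/\ep)\rfloor$. Nets now refer to $\|\cdot\|_1$.
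\begin{enumerate}[itemsep=2pt]
\item For $j_0\le j\le J$, set $\delta_j=\ep2^{j(s-1)}$ and $h_j=\min\{2^{-j},\delta_j^{1/\beta}\}$. Let $\pi_j$ and $z_j$ be the nearest-point maps onto a $2^{-j}$-net and an $h_j$-net of $\calX$, with $\pi_{j_0-1}$ constant.
\item Split $\calX$ into cells according to the value of $(\pi_{j_0},\pi_{j-1},\pi_j,z_j)$. For each cell, run Algorithm \ref{alg:local} with $(z,h,\eta)=(z_j,h_j,\delta_j/h_j)$, restrict its output to the cell, and extend by zero.
\item Let $V$ be the sum of these spaces over all cells and all $j$, together with the constants. Extend its elements to all images by nearest neighbors in $\calX$.
\item Return the least squares fit to $\{(x_i,y_i)\}$ in $V$, truncated to $[-L,L]$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:algorithm}
Let $x$ be a silhouette map with $D$ pixels and $\beta>1$, and let $\nu\in(0,1]$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
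\item If $\sigma\le\ep\le1/2$ and the unlabeled parameters are $\ep$-dense, then
\[
\dim V\lesssim\ep^{-d_*-\nu}\log\frac1\ep,\qquad
\sup_{\|F\|_{C^s}\le L}\ \inf_{v\in V}\ \sup_\theta|v(x(\theta))-F(\theta)|\lesssim\ep\log\frac1\ep .
\]
\item Suppose $\rho\ge L^{-1}\mathrm{vol}$, and let the $N$ unlabeled parameters be drawn from $\rho$ independently of the sample. For a suitable $\ep=\ep(n,N,\sigma)$, Algorithm \ref{alg:global} runs in polynomial time and satisfies
\[
\mathrm{MSE}\lesssim n^{\nu}\Big(n^{-\frac{2s}{2s+d}}+n^{-\frac{2\beta}{3\beta+d-1}}+\sigma^2+N^{-\frac2d}\Big).
\]
\end{enumerate}
\end{theorem}

The last term is negligible when $N\ge n^{d/(2+d_*)}$, and in particular when $N\ge n^{d/3}$. If $d\le2+d_*$, which includes all $d\le3$, half of the sample can serve as the unlabeled set. For any $d$, splitting the sample already improves on $n^{-2/(2+d)}$ by a power of $n$, provided $s>1$ and $\sigma$, $\nu$ are small.

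\section{Computational considerations}\label{sec:cost}

We count arithmetic operations for Algorithm \ref{alg:global}, without optimizing. Density of the unlabeled set gives $\ep^{-d}\lesssim N$.

\medskip\noindent\textit{Distances.} All pairwise distances cost $O(DN^2)$.

\medskip\noindent\textit{Local spaces.} Algorithm \ref{alg:local} is called $O(N\log N)$ times. Each call involves a bounded number of guesses and $O(\log N)$ levels. Section \ref{sec:prooflocal} shows that $U_k$ and $V_k$ have $O(4^k)=O(N)$ elements. One level thus costs $O(DN^2\log N)$.

\medskip\noindent\textit{Regression.} The space $V$ is spanned by $O(N\log N)$ tabulated functions. Assigning the sample to $\calX$ costs $O(DNn)$, and least squares costs $O(N^3\log N)$.

\medskip
The total is $O(DN^3\log^3N+DNn)$. The degree of this bound does not depend on $d$, $s$, $\beta$ or $\nu$. Its constant is very large, so the result is a theoretical one. We do not know whether polynomial time is possible for all maps satisfying \ref{A1}--\ref{A3}, or without additional unlabeled points when $d>2+d_*$.

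\section{Proofs}\label{sec:proofs}

\subsection{Decoding estimate}

\begin{lemma}\label{lem:code}
Let $J\ge0$. The functions $g$ on $[0,1]^d$ with $C^\beta$ norm at most a given constant admit a finite prefix code with the following properties. The code word of $g$ determines a function $\tilde g$ that has the sign of $g$ wherever $|g|>C2^{-J\beta}$. Its length is at most
\[
C+C\sum_{j<J}\#\{\text{dyadic cubes of side $2^{-j}$ at whose center }|g|\le C2^{-j}\}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:decode}]
Let $v=(u,\lambda)$, where $u\sim\mu$ and $\lambda$ is independent and uniform on $[0,1]$. Put $b_v(\theta)=\one\{x_u(\theta)>\lambda\}$. Then
\[
\PP\{b_v(\theta)\ne b_v(\tilde\theta)\}=\|x(\theta)-x(\tilde\theta)\|_1 .
\]
The bit $b_v$ is a fixed Boolean function of the signs of the $q+2^q$ functions $g_{u,l}$ and $a_{u,\alpha}-\lambda$. Rename these functions $g_{v,l}$. They are bounded in $C^\beta$, and $\PP\{|g_{v,l}(\theta)|\le t\}\le Lt$ for $t>\sigma$.

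Draw $m=\lceil1/\ep\rceil$ independent copies $v_i=(u_i,\lambda_i)$. Let $J\ge0$ be minimal with $2^{-J\beta}\le\ep$. Cover $\Theta$ by finitely many coordinate cubes, and assign each point to one of them. Our family is indexed by the choice of one code word from Lemma \ref{lem:code} for each $i$, each $l$ and each cube. The total length satisfies Kraft's inequality. Applying the Boolean function to the decoded signs gives functions $\tilde b_i:\Theta\to\{0,1\}$. For an image $X$, let $T(X)$ minimize the number of disagreements
\[
\#\{i:\tilde b_i(\tilde\theta)\ne\one\{X_{u_i}>\lambda_i\}\}
\]
over $\tilde\theta$ in a fixed $\ep$-net of $\Theta$.

Let $T^\star$ use the code words of the true functions $g_{v_i,l}$. Since $2^{-j}>\sigma$ for $j<J$, and $d\ge2$,
\[
\EE\len(T^\star)\lesssim m\Big(1+\sum_{j<J}2^{jd}2^{-j}\Big)\lesssim\ep^{-\kappa}.
\]

For $t\ge\ep$, call $i$ \emph{unstable} at $\tilde\theta$ if $\min_l|g_{v_i,l}(\tilde\theta)|\le C_2t$. Choose $C_2$ so large that otherwise $\tilde b_i$ equals $b_{v_i}(\tilde\theta)$ on the whole ball of radius $t$ about $\tilde\theta$. Instability has probability at most $C_3t$, with $C_3\ge1$.

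Fix $\theta$ and $r\ge16LC_3\ep$, and put $t=r/(16LC_3)$. Cover the shell $\{r\le|\tilde\theta-\theta|<2r\}$ by a bounded number of balls of radius $t$ centered in the shell. By \ref{A3} and Chernoff's bound, the following hold with probability at least $1-Ce^{-cmr}$:
\begin{itemize}[itemsep=0pt]
\item at $\theta$ and at each center, at most $mr/(8L)$ indices are unstable;
\item at each center $\tilde\theta$, at least $mr/(2L)$ indices have $b_{v_i}(\tilde\theta)\ne b_{v_i}(\theta)$.
\end{itemize}
On this event the net point nearest to $\theta$ has at most $mr/(8L)$ disagreements with $x(\theta)$, whereas each point of the shell has at least $3mr/(8L)$. So $T^\star(x(\theta))$ is not in the shell. Summing over dyadic $r$ gives
\[
\EE|T^\star(x(\theta))-\theta|^2\lesssim\ep^2+\ep^2\sum_{j\ge0}4^je^{-c2^j}\lesssim\ep^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

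(a) Condition on the family of Proposition \ref{prop:decode}. For a candidate $f$, let $\Delta_f=f\circ x-F$ and $Z_i(f)=(y_i-f(x_i))^2-\zeta_i^2$. Write $\|\cdot\|$ for the norm of $L^2(\rho)$. Since $|\Delta_f|\le2L$,
\[
\EE e^{-Z_i(f)/4}=\EE e^{-\Delta_f(\theta_i)^2/8}\le e^{-c\|\Delta_f\|^2}.
\]
Hence $\EE\sum_f\exp\big(cn\|\Delta_f\|^2-\frac14\sum_iZ_i(f)-\len(f)\big)\le1$. Keep only the term $f=\widehat f$, and use Jensen's inequality and \eqref{eq:pls}. This gives
\[
cn\,\EE\|\Delta_{\widehat f}\|^2\le\min_f\Big(\frac n4\|\Delta_f\|^2+\len(f)\Big).
\]
Choose $f=\tilde F\circ T^\star$ with $\|\tilde F-F\|_\infty\le\ep$, and average over the family. As $F$ is Lipschitz, $\mathrm{MSE}\lesssim\ep^2+\ep^{-d_*}/n$. This is the claimed bound.

\medskip
(b) We use Assouad's lemma \cite[Theorem 2.12]{Tsybakov} in the following form. Suppose the design distribution is fixed and the regression function is $f_0+\sum_{k\le m}\omega_k\psi_k$, with unknown $\omega\in\{\pm1\}^m$. If the $\psi_k$ are orthogonal and have squared norms of order $1/n$, then the worst-case MSE of any estimator is at least of order $m/n$.

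First let the pixels be the pairs $(l,t)\in\{1,\dots,d\}\times\TT$ with the uniform measure, which can be realized on a cube. Put
\[
x^0_{(l,t)}(z)=\one\{\sin2\pi(z_l-t)>0\},\qquad z\in\TT^d .
\]
Then $\|x^0(z)-x^0(\tilde z)\|_1=\frac2d\sum_l|z_l-\tilde z_l|$, and $x^0$ is a silhouette map. With $x=x^0$ and uniform $\rho$, the lower bound $n^{-2s/(2s+d)}$ is the classical one \cite{Stone}.

For the second term, take $\ep\asymp n^{-1/(2+\kappa)}$ with $1/\ep\in8\mathbb N$, and let $1/h=\lfloor\ep^{-1/\beta}\rfloor$. Write $z=(z_1,z')$. Tile $[0,1/8]\times\TT^{d-1}$ by $m\asymp\ep^{-\kappa}$ boxes of size $\ep\times h\times\dots\times h$. On the $k$-th box let $w$ be $c\,\ep\,\omega_k$ times a rescaled copy of a fixed smooth bump. Extend $w$ to be $\frac12$-periodic in $z_1$ and zero elsewhere. For small $c$ we have $|w|\le1/24$ and $|\nabla w|\le1/2$. Since $\ep\le h^\beta$, the functions $w(t,\cdot)$ are bounded in $C^\beta$.

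Let $\Psi(z)=(z_1+w(z),z')$, a bi-Lipschitz diffeomorphism. Define
\[
x=x^0\circ\Psi^{-1},\qquad\rho=\Psi_*(\text{uniform}),\qquad F(\theta)=\sin2\pi\theta_1 .
\]
The density of $\rho$ lies in $[2/3,2]$, and \ref{A3} holds. The pixels with $l\ge2$ are unchanged. By the periodicity of $w$,
\[
x_{(1,t)}(\theta)=\one\{\sin2\pi(\theta_1-t-w(t,\theta'))>0\}.
\]
This gives \ref{A1} and the gradient condition. It also gives \ref{A2}, because $t\mapsto t+w(t,\theta')$ is bi-Lipschitz. So $x$ is a silhouette map for every $\omega$.

The data are $x^0(z_i)$ and $y_i=\sin2\pi(z_{i,1}+w(z_i))+\zeta_i$, with uniform $z_i$. The design does not depend on $\omega$. The regression function has the form above, with disjointly supported $\psi_k$. On the boxes the sine has slope bounded away from zero, so $\|\psi_k\|^2\asymp\ep^{2+\kappa}\asymp1/n$. The worst-case MSE is thus at least of order $m/n\asymp n^{-2/(2+\kappa)}$.

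If $\sigma>0$, restrict $t$ to the multiples of $1/m_0$, where $m_0$ is an even integer with $C/\sigma\le m_0\lesssim1/\sigma$. Spread the resulting $dm_0$ pixels over $U$ as evenly as possible. Conditions \ref{A2} and \ref{A3} then hold at resolution $\sigma$. The new images are functions of the old ones, so both lower bounds persist. Moreover $x^0$ is now constant on open cubes of side $1/m_0$. For $w=0$ and $F=\sin2\pi\theta_1$, every estimator therefore has $\mathrm{MSE}\gtrsim\sigma^2$. \qed

\subsection{Proof of Theorem \ref{thm:geometric}}

We construct many models that have the same inner products. Fix a smooth embedding $(p_1,p_2):\TT\to[-1,1]^2$ that equals $t\mapsto(t,0)$ on $[-1/8,3/8]$. Write $\theta=(\theta_1,\theta')$ and $P(\theta')=(p_1(\theta_l))_{l\ge2}$.

Let $M=\lceil n^{1/(2d)}\rceil$ and $a=M^{-d}/(64\pi d)$. Let $v=(\xi,t)$ be uniform on $\{1,\dots,M\}^{d-1}\times[0,1]$. For signs $\omega_\xi$ put
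\[
H_v(\theta')=\one\{\langle\xi,P(\theta')\rangle/|\xi|_1>t\},\qquad
\phi(v)=8\pi aM^{d-1}\omega_\xi|\xi|_1\cos(8\pi|\xi|_1t).
\]
Then $|\phi|\le1/8$. The function $w:=\EE[\phi(v)H_v]$ satisfies $|w|\le1/8$ and has a bounded Lipschitz constant. Integrating in $t$ gives
\[
w(\theta')=a\sum_\xi\omega_\xi\sin(8\pi\langle\xi,\theta'\rangle)\qquad\text{on }[0,1/4]^{d-1}.
\]

Let $v,\bar v$ be independent. Given them, draw $(\tau,\bar\tau)\in\{\pm1\}^2$ with probabilities
\[
\tfrac14\big(1+\tau\phi(v)+\bar\tau\phi(\bar v)+2\tau\bar\tau\phi(v)\phi(\bar v)\big),
\]
and set $X(\theta)=p_1(\theta_1)-\frac12\big(\tau H_v(\theta')+\bar\tau H_{\bar v}(\theta')\big)$. With $G(\theta)=p_1(\theta_1)-w(\theta')$, expanding the product gives
\begin{equation}\label{eq:gram}
\EE X(\theta)=G(\theta),\qquad
\EE X(\theta)X(\tilde\theta)=G(\theta)G(\tilde\theta)+\tfrac12\EE H_v(\theta')H_v(\tilde\theta').
\end{equation}

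Define a random pixel as follows. Choose one of the $2d$ functions $p_i(\theta_l)$ uniformly. If it is $p_1(\theta_1)$, replace it by $X$. Then apply $y\mapsto(y+2)/4$. Each pixel has at most two edges, and \ref{A1} and \ref{A2} hold for every $\beta$. By Jensen's inequality,
\[
\|x(\theta)-x(\tilde\theta)\|_1\gtrsim|\theta'-\tilde\theta'|+|p_2(\theta_1)-p_2(\tilde\theta_1)|+|G(\theta)-G(\tilde\theta)|.
\]
Since $w$ is Lipschitz, \ref{A3} follows.

Let $\rho$ be the law of $\theta=(z_1+w(z'),z')$ for $z$ uniform on $[0,1/4]^d$, and let $F(\theta)=p_1(\theta_1)$. On the support of $\rho$ we have $G=z_1$, $p_2(\theta_1)=0$ and $\theta'=z'$. By \eqref{eq:gram}, the inner product of two images is a function of their $z$ variables that does not depend on $\omega$. A geometric estimator is thus an estimator of $z\mapsto z_1+w(z')$ from the pairs $(z_i,y_i)$. The $M^{d-1}$ sinusoids are orthogonal, and $a^2\asymp1/n$. Assouad's lemma gives the lower bound $M^{d-1}/n\asymp n^{-1/2-1/(2d)}$. \qed

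\subsection{Proof of Proposition \ref{prop:local}}\label{sec:prooflocal}

Choose $r_0$ so that normal coordinates are $2$-bi-Lipschitz on balls of radius $2r_0$. If $K\le k_0$, then $\eta\gtrsim1$ and there is nothing to prove. For $k_0<k\le K$ we have $2^{-k}\ge\max\{h^{\beta-1},\ep/h\}$. In particular the points $\vt(p)$ are $O(2^{-k})$-dense in every ball of bounded radius that we use.

We need two lemmas. The first describes the edges in the coordinates $\vt$.

\begin{lemma}\label{lem:edges}
Each class $\cc$ has a unit vector $n_\cc$, with orthonormal coordinates $\vt_\cc\in\RR^{d-1}$ for the projection of $\vt$ onto $n_\cc^\perp$, such that the following hold for $k_0<k\le K$. The implied constants do not depend on $\gamma$ or $k_0$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item For each $u\in\cc$ there is a polynomial $P_u$ of degree less than $\beta$, with constant coefficient $O(1)$ and other coefficients $O(\gamma)$, such that
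\[
|\langle n_\cc,\vt(p)\rangle-P_u(\vt_\cc(p))|\lesssim2^{-k}\quad\text{whenever $u$ is active at }p\in B(z,2).
\]
\item Let $u\in\cc$ be active at $p\in\Omega_k$. The projections $\vt_\cc$ of the points of $B(p,k^{-2})$ at which $u$ is active are $O(2^{-k})$-dense in a ball of radius $\gtrsim k^{-2}$.
\item Every $p\in\Omega_k$ has heavy classes $\cc_1,\dots,\cc_d$ with $|\det(n_{\cc_1},\dots,n_{\cc_d})|\gtrsim1$.
\end{enumerate}
\end{lemma}

The second says that analytic operations almost preserve the exponent of linear approximation.

\begin{lemma}\label{lem:products}
Fix $C_1\ge1$. Let $k$ be large in terms of $C_1$, let $t=\lceil\sqrt k\,\rceil$, and let $\lambda\in[1,2]$. Suppose $\calP$ partitions a finite set $I$, $\#\calP\le2^{C_1t}$, and $\#S_j\le C_12^{\lambda j}$ for $t\le j\le2k$. Then
\[
\log_2\#\Pi_k(\calP,S)\le\lambda k+3\sqrt k\log^2k .
\]
Suppose further that $\phi:I\to\RR^m$, with $m\le C_1$, satisfies the following:
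\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=0pt]
\item each component of $\phi$ is uniformly within $C_12^{-j}$ of $\operatorname{span}S_j$, for $t\le j\le2k$;
\item each component oscillates by at most $C_12^{-t}$ on every $E\in\calP$.
\end{enumerate}
For $E\in\calP$, let $\Gamma_E$ be holomorphic, real at real points, and bounded by $C_1$ on the polydisc of radius $k^{-C_1}$ about some point of $\phi(E)$. Then $\sum_E\one_E\,\Gamma_E\circ\phi$ is uniformly within $2^{-k}$ of $\operatorname{span}\Pi_k(\calP,S)$.
\end{lemma}

Put $\lambda_k=1+\nu/2-k^{-1/5}$. One of the guesses is within $O(2^{-k_0})$ of $\vt$ on $B(z,2)$; call it correct. We prove by induction that, for $k_0<k\le K$,
\begin{align}
&\#V_k\le2^{\lambda_kk}\ \text{ for every guess;}\label{eq:count}\\
&\text{for the correct guess, $\vt$ is within $C_*2^{-k}$ of $(\operatorname{span}V_k)^d$ on $\Omega_k$.}\label{eq:approx}
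\end{align}
Here $C_*$ does not depend on $k_0$. For $k\le k_0$, \eqref{eq:approx} holds and $\#V_k=d$. All constants in the inductive step are independent of $k_0$, which is chosen last.

\medskip\noindent\textit{Counting.}
Every $u\in U_0$ has $|g_u(\theta(z))|\lesssim h$. Since $h\ge\ep\ge\sigma$, \ref{A2} gives $\mu(U_0)\lesssim h$. Step (i) must hit $O(2^{kd})$ sets of pixels, each of relative measure $\gtrsim2^{-k}$ in $U_0$. By averaging, some pixel hits a fraction $\gtrsim2^{-k}$ of the sets not yet hit. The greedy choice therefore gives $\#U_k\lesssim k2^k$.

The control points lie in $\Omega_{k'}$, because $1/k+k^{-2}\le1/k'$. So the lists $S_j$ are well defined. For large $k_0$ we have $\lambda_{k'}\ge1+\nu/4$ and $k2^k\le2^{\lambda_{k'}k''}$. Hence $\#S_j\lesssim2^{\lambda_{k'}j}$ for all $j$. Also $\log\#\calP\lesssim t$, since each $p$ involves boundedly many control points. Finally,
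\[
\lambda_k-\lambda_{k'}\ge\tfrac15k^{-9/20}\ge3k^{-1/2}\log^2k .
\]
Lemma \ref{lem:products} with $\lambda=\lambda_{k'}$ now gives \eqref{eq:count}.

\medskip\noindent\textit{From points to edges.}
Let $\Fit_\cc$ send $M$ points of $\RR^d$ to the coefficients of the least squares polynomial, of degree less than $\beta$, for $\langle n_\cc,\vt\rangle$ as a function of $\vt_\cc$. It is a rational map of the form $(X^TX)^{-1}X^TY$, where $X$ is the matrix of monomials.

Let $u\in U_k\cap\cc$. By Lemma \ref{lem:edges}(b), the projected control points of $u$ are $O(\gamma k^{-2})$-dense in a ball of radius $\gtrsim k^{-2}$. For small $\gamma$, Markov's inequality for polynomials bounds the supremum of a polynomial on that ball by twice its maximum at these points. Its coefficients are therefore at most $k^C$ times that maximum. Thus $X$ has least singular value at least $k^{-C}$ at the true configuration $(\vt(p_{u,l}))_l$. After enlarging $C$, the map $\Fit_\cc$ is holomorphic and $k^C$-Lipschitz within complex distance $k^{-C}$ of that configuration. By Lemma \ref{lem:edges}(a), its value there is $P_u+O(k^C2^{-k})$.

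Let $\tilde\vt\in(\operatorname{span}V_{k'})^d$ be the approximation given by \eqref{eq:approx} at level $k'$. Define
\begin{equation}\label{eq:error}
e_u:=P_u-\Fit_\cc\big((\tilde\vt(p_{u,l}))_l\big).\qquad\text{Then }|e_u|\lesssim k^C2^{-k'},\text{ so }|e_u|\le2^{-k''}.
\end{equation}

\medskip\noindent\textit{From edges to points.}
Let $\cc_1,\dots,\cc_d$ be as in Lemma \ref{lem:edges}(c), and consider the system
\[
\langle n_{\cc_i},\vt\rangle=P_i(\vt_{\cc_i}),\qquad i=1,\dots,d .
\]
Let the $P_i$ be complex polynomials whose coefficients obey twice the bounds in Lemma \ref{lem:edges}(a). Invert the matrix with rows $n_{\cc_i}$. For small $\gamma$, the system becomes a fixed point equation for a $\frac12$-contraction of a ball in $\mathbb C^d$ of large constant radius. Its solution $\Meet(P_1,\dots,P_d)$ is a bounded holomorphic function of the coefficients, and it is real for real coefficients.

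Let $p\in\calN_k$ and $u_i=u(p,\cc_i)$. By Lemma \ref{lem:edges}(a), $\vt(p)$ solves the system with $P_i=P_{u_i}$ up to $O(2^{-k})$. Hence $\vt(p)=\Meet(P_{u_1},\dots,P_{u_d})+O(2^{-k})$. By \eqref{eq:error} this reads
\begin{equation}\label{eq:key}
\vt(p)=\Meet\Big(\Fit_{\cc_i}\big((\tilde\vt(p_{u_i,l}))_l\big)+e_{u_i}\,;\ i\le d\Big)+O(2^{-k}).
\end{equation}
The constant in this error does not depend on $C_*$.

\medskip\noindent\textit{Expansion.}
Let $\phi(p)$ collect the vectors $\tilde\vt(p_{u(p,\cc),l})$ and $e_{u(p,\cc)}$ over all $\cc$ and $l$, with zeros for the classes that are not heavy. We check the hypotheses of Lemma \ref{lem:products}.

The components of the first kind lie in $\operatorname{span}S_j$ for $j\ge k'$. For $j<k'$ they are within $2C_*2^{-j}$ of it, by \eqref{eq:approx}. The components of the second kind lie in $\operatorname{span}S_j$ for $j\ge k''$. For $j<k''$ they are within $2^{-j}$ of zero, by \eqref{eq:error}. This is (i). Condition (ii) follows from the definition of $\calP$, together with \eqref{eq:bilip}, \eqref{eq:approx} and \eqref{eq:error}.

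The set of heavy classes is constant on each $E\in\calP$, so we may use the same $\cc_1,\dots,\cc_d$ throughout $E$. Each coordinate of the main term in \eqref{eq:key} is then a single function $\Gamma_E(\phi(p))$. By the two previous steps, $\Gamma_E$ is bounded and holomorphic within distance $k^{-C}$ of any point of $\phi(E)$.

Lemma \ref{lem:products} and \eqref{eq:key} show that $\vt$ is within $O(2^{-k})$ of $(\operatorname{span}V_k)^d$ on $\calN_k$. The extension to $\Omega_k$ adds $O(2^{-k})$. These constants do not depend on $C_*$, so \eqref{eq:approx} holds if $C_*$ was chosen large enough. This completes the induction.

\medskip\noindent\textit{Conclusion.}
In step 3 apply Lemma \ref{lem:products} once more, with $\phi$ the approximation of $\vt$ at level $K$ and $\Gamma_E$ the given polynomial. The error is $O(2^{-K})=O(\eta)$. The list has at most $2^{(1+\nu)K}$ elements, and its span contains the constants. The number of guesses is bounded, so $\dim W\lesssim\eta^{-1-\nu}$. \qed

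\subsection{Proof of Theorem \ref{thm:algorithm}}

(a) If $J<j_0$, then $\ep\gtrsim1$ and the claim is trivial. Otherwise, for $j_0\le j\le J$ we have $\ep\le\delta_j\le h_j\le2^{-j}$ and $h_j^\beta\le\delta_j$. So Proposition \ref{prop:local} applies with $\eta_j=\delta_j/h_j$.

For $p\in\calX$ use normal coordinates centered at $\theta(\pi_{j_0}p)$. Let $F_j(p)$ be the Taylor polynomial of $F$ of degree less than $s$ at $\theta(\pi_jp)$, evaluated at $\theta(p)$. Put $F_{j_0-1}=0$. Then $|F\circ\theta-F_J|\lesssim2^{-Js}\lesssim\ep$.

On a cell of scale $j$ with center $z$, the difference $F_j-F_{j-1}$ is a single polynomial in $\theta(p)$. Its derivatives of order $i$ at $\theta(z)$ are $O(2^{-j(s-i)})$. As a polynomial in $(\theta(p)-\theta(z))/h_j$, it therefore has nonconstant coefficients $O(2^{-j(s-1)}h_j)$. The local space approximates it within
\[
O\big(2^{-j(s-1)}h_j\eta_j\big)=O(\ep).
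\]
Summing over $j$ proves the approximation bound.

There are $O(h_j^{-d})$ cells of scale $j$. Together they contribute a dimension of order at most
\[
h_j^{-d}\eta_j^{-1-\nu}\le\ep^{-\nu}h_j^{1-d}/\delta_j .
\]
If $h_j=\delta_j^{1/\beta}$, then $h_j^{1-d}/\delta_j=\delta_j^{-\kappa}\le\ep^{-\kappa}$. Otherwise $h_j^{1-d}/\delta_j=2^{j(d-s)}/\ep\le\max\{\ep^{-1},\ep^{-d/s}\}$. Summing over $j$ proves the dimension bound.

\medskip
(b) We may assume $n\ge2$. Take $\ep=n^{-1/(2+d_*)}+\sigma+C(\log n/N)^{1/d}$. If $\ep>1/2$, any estimator bounded by $L$ satisfies the claim. Otherwise, the unlabeled parameters fail to be $\ep$-dense with probability at most $C'\ep^{-d}e^{-cN\ep^d}\lesssim1/n$, for large $C$. In that case the loss is at most $4L^2$. The counts in Section \ref{sec:cost} still hold, since they use only $\ep^{-d}\lesssim N$.

Condition on an $\ep$-dense unlabeled set. By \cite[Theorem 11.3]{GKKW}, truncated least squares in a linear space $V$ satisfies
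\[
\mathrm{MSE}\lesssim\frac{(1+\log n)\dim V}n+\inf_{v\in V}\int|v\circ x-F|^2d\rho .
\]
Insert (a). Since $\ep\ge n^{-1/(2+d_*)}\ge n^{-1/3}$, the factor $\ep^{-\nu}$ and all logarithms are absorbed by $n^\nu$. \qed

\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:code}]
For a dyadic cube $I$ of side $2^{-j}$, let $P_I$ be the Taylor polynomial of $g$ at its center, with the coefficients of order $i$ rounded to multiples of $2^{-j(\beta-i)}$. Then $|g-P_I|\le C'2^{-j\beta}$ on $I$. There are boundedly many possibilities for $P_I$ at the root. For any other cube, the polynomial of its parent predicts each coefficient of order $i$ within $O(2^{-j(\beta-i)})$. So, given the parent, $P_I$ can be recorded with a fixed number of bits.

Start from the root. Record $P_I$, and subdivide $I$ exactly when $j<J$ and $\inf_I|P_I|\le C'2^{-j\beta}$. This decision can be read from the bits already recorded, so the code is a prefix code. Set $\tilde g=P_I$ on each leaf $I$.

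On a leaf with $j<J$, the functions $g$ and $\tilde g$ have the same sign. On a leaf with $j=J$, they have the same sign wherever $|g|>C'2^{-J\beta}$. If $I$ is subdivided, then $|g|\lesssim2^{-j}$ at its center, because $\beta\ge1$. This gives the bound on the length.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:edges}]
For $u\in U_0$, the function $G_u(\vt)=g_u(\theta(z)+h\vt)/h$ vanishes at some point $o_u$ with $|o_u|\lesssim1$. The silhouette condition gives $|\nabla G_u(o_u)|\asymp1$. Let $n_u$ be the direction of this gradient. On bounded sets $\nabla G_u$ varies by $O(h^{\min\{\beta-1,1\}})$. So, for small $h_0$ and on any fixed ball, $\{G_u>0\}$ agrees with the half-space $\{\langle n_u,\vt-o_u\rangle>0\}$ outside a slab of width $\gamma$.

For large $R$, the net defining the classes is $O(\gamma)$-dense in the unit ball about $o_u$. Let $u,\bar u$ be in the same class, with $n_u\ne n_{\bar u}$, and let $e$ be the direction of $n_u-n_{\bar u}$. One of the points $o_u\pm e$ lies in exactly one of the two half-spaces, at distance at least $|n_u-n_{\bar u}|/2$ from both boundaries. The two pixels agree at a net point within $O(\gamma)$ of it. Hence $|n_u-n_{\bar u}|\lesssim\gamma$. Let $n_\cc$ be the vector $n_u$ of any member of $\cc$.

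(a) By the implicit function theorem, the edge of $u\in\cc$ is, on any fixed ball, a graph $\langle n_\cc,\vt\rangle=h^{-1}\Phi_u(h\vt_\cc)$. This graph has bounded height and slope $O(\gamma)$, and $\Phi_u$ is bounded in $C^\beta$. Let $P_u$ be the Taylor polynomial of $h^{-1}\Phi_u(h\,\cdot)$ at zero. Its coefficients of order two or more are $O(h)$, and the remainder is $O(h^{\beta-1})=O(2^{-k})$. If $u$ is active at $p$, then the edge passes within $O(2^{-k})$ of $\vt(p)$. This proves (a).

(b) Let $o$ be a point of the edge, and let $A'$ be a large constant. By density there are $p_\pm\in\calX$ with $\vt(p_\pm)=o\pm A'2^{-k}n_u+O(2^{-k})$. They lie on opposite sides of the edge. So $u$ is active at $p_+$, provided $A$ is large compared with $A'$. Apply this to the points of the graph above the ball of radius $ck^{-2}$ about $\vt_\cc(p)$. For small $c$, the resulting points $p_+$ lie in $B(p,k^{-2})$ by \eqref{eq:bilip}.

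(c) Given a unit vector $e$, choose $\tilde p\in\calX$ with $\vt(\tilde p)=\vt(p)+A'2^{-k}e+O(2^{-k})$. Let $\Delta=|\theta(\tilde p)-\theta(p)|$, so that $\Delta\asymp A'h2^{-k}$. For large $A'$ we have $\Delta/(2L^2)>h2^{-k}\ge\sigma$.

By \ref{A3}, the pixels that differ at $p$ and $\tilde p$ have measure at least $\Delta/L$. By \ref{A2}, the pixels with $|g_u(\theta(p))|\le\Delta/(2L^2)$ have measure at most $\Delta/(2L)$. Removing them leaves a set of measure at least $h2^{-k}$. Its pixels belong to $U_0$, are active at $p$, and satisfy
\[
|g_u(\theta(\tilde p))-g_u(\theta(p))|\ge\Delta/(2L^2).
\]
For large $A'$ and small $h_0$, the mean value theorem gives $|\langle n_u,e\rangle|\ge2c$ for these pixels, where $c>0$ does not depend on $\gamma$. Some class $\cc$ contains at least a fraction $1/Q$ of them. It is heavy at $p$, and $|\langle n_\cc,e\rangle|\ge c$ for small $\gamma$.

Apply this $d$ times, each time with $e$ orthogonal to the vectors $n_\cc$ already chosen. The resulting determinant is at least $c^d$ in absolute value.
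\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:products}]
Put $k_+=k+\sqrt k\log^2k$, which is at most $2k$ for large $k$. A product in $\Pi_k$ has at most $2\sqrt k$ factors, so there are $2^{O(\sqrt k\log k)}$ sequences $(j_l)$. Each contributes at most $\#\calP\cdot C_1^{2\sqrt k}\,2^{\lambda k_+}$ functions. This gives the count.

Let $\phi_j\in(\operatorname{span}S_j)^m$ be the approximations in (i), and let $\phi_E$ be the center of the polydisc. On $E$, both $\phi$ and $\phi_{2k}$ are within $O(2^{-t})$ of $\phi_E$, which is much less than $k^{-C_1}$. By Cauchy's estimates, replacing $\phi$ by $\phi_{2k}$ changes $\Gamma_E\circ\phi$ by at most $k^C2^{-2k}\le2^{-k-1}$.

On $E$ write
\[
\phi_{2k}-\phi_E=\sum_{j=t}^{2k}\Delta_j,\qquad\Delta_t=\phi_t-\phi_E,\qquad\Delta_j=\phi_j-\phi_{j-1}\quad(j>t).
\]
Each component of $\Delta_j$ is at most $3C_12^{-j}$ in absolute value. Expanding the Taylor series of $\Gamma_E$ gives
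\[
\Gamma_E(\phi_{2k})=\sum_{r\ge0}\ \sum_{j_1,\dots,j_r}\frac1{r!}D^r\Gamma_E(\phi_E)[\Delta_{j_1},\dots,\Delta_{j_r}].
\]
By Cauchy's estimates, a term with $j_1+\dots+j_r=w$ is at most $C_1k^{Cr}2^{-w}$. Here $r\le w/t$, and there are at most $(2k)^r$ terms for each $r$. The terms with $w>k_+$ therefore sum to at most
\[
\sum_{w>k_+}2^{-w(1-C\log k/\sqrt k)}\le2^{-k-1}.
\]

On $E$, each component of $\Delta_j$ is a linear combination of elements of $S_j$ and $S_{j-1}$, or of $S_t$ and the constant function when $j=t$. The coefficients $D^r\Gamma_E(\phi_E)$ are constant on $E$. So every term with $w\le k_+$, multiplied by $\one_E$, lies in $\operatorname{span}\Pi_k(\calP,S)$.
\end{proof}

\end{document}
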